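# Linear Conjugate Processes: Identification and Optimal Estimation from One Observation per Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a conjugate process, a latent sequence of random distributions governs an observed process one cycle at a time. If dependence within cycles is unrestricted, the data are only guaranteed to reveal the latent moments that involve each cycle at most once. We prove that these moments identify the entire latent law among causal linear processes whose filters satisfy a rank condition, in any dimension. In dimension one we find all the filters for which identification can fail: finite moving averages, and an explicit arithmetic family of seasonal ARMA(1,1) filters. Elliptic functions give counterexamples without causality. For one-dimensional models we also construct an estimator that recovers an unknown infinite filter and the latent variance at a nearly parametric rate, and the innovation law at the minimax rate.

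## 1. Introduction

The distribution of an intraday return changes from day to day, and a risk forecaster would like to know the law of those changes. Horta and Ziegelmann [12] describe this situation by a stationary sequence $(\xi_t)$ of random probability measures on $\mathbb R$ and a process $(X_\tau)$ such that

$$\mathbb P[X_\tau\in B\mid\Xi]=\xi_t(B),\qquad \tau\in[t,t+1),\tag{1}$$

where $\Xi$ is generated by all the $\xi_t$. The pair is a *conjugate process*. It is *cyclic-independent* if the restrictions of $(X_\tau)$ to the cycles $[t,t+1)$ are independent given $\Xi$. Nothing is assumed about dependence within a cycle, so a cycle may be worth a single draw from $\xi_t$ however often it is sampled.

From such data, [12] estimates the mean and the lagged autocovariances of the latent distribution functions, together with the associated eigenfunctions. The latent variance and the latent law are not recovered. That paper closes with evidence that the latent process is an ARMA process, and with the problem of characterizing its dynamics.

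We show that the whole law of a linear latent process can be learned, apart from exceptions that we describe completely in dimension one. The filter need not be parametric or invertible, and the innovation law is arbitrary. The exceptions do occur: the autoregression simulated in [12] generates the same data as an ARMA(1,1) process with singular innovations and 30% less variance.

Linear processes in function spaces are treated by Bosq [4]. Hall and Vial [10] explain how noise obstructs covariance estimation for functional data, and Bathia et al. [2] avoid the obstruction by using positive lags only. Diks and Wouters [7] recover the lag-zero covariance when the signal is a finite vector autoregression. Second moments cannot do this for general linear processes, because white noise can be moved between signal and error; see Hillmer and Tiao [11].

Higher moments identify a non-Gaussian linear process that is observed directly (Lii and Rosenblatt [14], Cheng [6], Chan and Ho [5]) or in Gaussian noise (Swami and Mendel [17]). The closest results we know of for unknown noise are those of Gassiat et al. [8, 9]. They allow any noise distribution, but require the noise to be independent of the signal. This fails under (1), where the sampling error has a law that depends on $\xi_t$. For independent cycles with $q$ conditionally independent binary draws each, Tian et al. [18] show that an error of order $1/q$ in the latent law is unavoidable. Our results show that infinite memory removes this barrier already at $q=1$. The idea of discarding contaminated moments goes back to factor analysis (Anderson and Rubin [1]; for cumulants, Bonhomme and Robin [3]). The difficulty here is that each remaining moment mixes infinitely many shocks.

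Section 2 reduces the problem to one about moments. Section 3 contains the identification results, Theorems 1 and 2, and the rates, Theorem 3. Section 4 treats the example of [12], and Section 5 discusses forecasting. Appendix A develops the algebraic tool behind these results, and Appendices B and C contain the remaining proofs.

## 2. Formalism and basic properties

Cycles are indexed by $\mathbb Z$, and all conjugate processes are cyclic-independent. Let $\mu$ be a probability measure equivalent to Lebesgue measure, and regard $F_t(x)=\xi_t(-\infty,x]$ as an element of $H=L^2(\mu)$.

Two stationary sequences $(G_t)$ and $(G'_t)$ in a Hilbert space are *equivalent* if

$$\mathbb E\prod_{t\in S}\langle G_t,f_t\rangle=\mathbb E\prod_{t\in S}\langle G'_t,f_t\rangle$$

for every finite set $S\subset\mathbb Z$ and all vectors $f_t$. This holds exactly when they have the same mean and the same joint cumulants at distinct times. Equivalent sequences with different laws are called *twins*.

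**Lemma 1.** *Two conjugate processes give the same law to $(X_t)_{t\in\mathbb Z}$ if and only if their sequences $(F_t)$ are equivalent. Equivalent latent processes admit observable processes with the same law in continuous time.*

Some structure is therefore indispensable, since every latent process is equivalent to the sequence of point masses at the $X_t$.

### 2.1. Linear latent processes

We call the latent process *linear* if

$$F_t=\mathbb EF_0+\sum_{k\ge0}A_ku_{t-k}.\tag{2}$$

Here the $A_k:\mathbb R^r\to H$ are linear, $A_0$ is injective and $\sum\|A_k\|<\infty$. We call such a sequence $(A_k)$ a *filter*. The innovations $u_t$ are iid, centered, and not concentrated on a proper subspace. Their coordinates may be dependent. They are automatically bounded, because $A_0u_t=\mathbb E[F_t\mid u_t]-\mathbb EF_0$. The span of the $F_t$ may have infinite dimension.

The *scalar* model is

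$$F_t=\mathbb EF_0+W_t\psi,\qquad W_t=\sum_{k\ge0}a_ku_{t-k},\qquad a_0=1,\tag{3}$$

with real innovations. Put $a_k=0$ for $k<0$, and let $\kappa_m$ be the $m$th cumulant of $u_0$. For $|S|=m\ge2$, the joint cumulant of $(W_t)_{t\in S}$ is

$$\kappa_mT_a(S),\qquad\text{where}\quad T_a(S)=\sum_{j\in\mathbb Z}\prod_{t\in S}a_{t+j}.\tag{4}$$

Since $W_t$ takes both signs, (3) forces $\xi_t=(1+W_tg)\,\mathbb E\xi_0$ for a bounded function $g$. Consequently, any bounded sequence $(W_t)$ defines a latent process after multiplication by a small constant.

## 3. Inference

### 3.1. Identification of the latent process

**Assumption L.**

- (L1) $A_1$ is injective.
- (L2) No $v\ne0$ satisfies $A_kv=0$ for all large $k$.
- (L3) The block Hankel matrix with rows $[\,A_k\ \ A_{k+1}\,]$, $k\ge1$, has rank $2r$ after any one block row is deleted.

Condition (L2) says that no shock is forgotten in finite time. Condition (L3) is a dynamic counterpart of the row deletion condition in [1]. We state the main theorem for innovations that may be unbounded.

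**Theorem 1.** *Let $G_t=\sum_{k\ge0}A_ku_{t-k}$ and $G'_t=\sum_{k\ge0}B_ku'_{t-k}$ take values in a real Hilbert space, with filters satisfying Assumption L. Suppose that each innovation sequence is iid and centered, has moments of all orders, and has no nontrivial linear combination of coordinates that is Gaussian or constant.*

*If the joint cumulants of $G$ and $G'$ at distinct times agree at all sufficiently large orders, then there is an invertible matrix $M$ such that*

$$A_k=B_kM\qquad\text{for all }k\ge0,$$

*and $Mu_0$ and $u'_0$ have the same cumulants at all large orders. If the innovations are bounded, then $Mu_0$ and $u'_0$ have the same law, and so do $G$ and $G'$.*

**Corollary 1.** *Among linear latent processes satisfying Assumption L, the law of one observation per cycle determines the law of $(\xi_t)$. In every finite dimension, Assumption L holds for Lebesgue-almost every causal VARMA$(p_1,p_2)$ filter if $p_1\ge2$, or if $p_1=1$ and $p_2\ge3$.*

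*Remark.* Theorem 1 applies to any observations with moments of all orders that are conditionally independent given the signal and conditionally unbiased for it. Examples are binary responses, Poisson counts and multiplicative errors. The conditional law of the errors need not be known.

Assumption L is sufficient, and we do not have a necessary and sufficient condition for vector filters. In the scalar model we do. Call a scalar filter *geometric* if

$$\sum_ka_kz^k=\frac{1+\theta z^s}{1-\phi z^s}\qquad\text{for some integer } s\ge1,\quad 0<|\phi|<1,\quad\theta\ne-\phi.\tag{5}$$

Equivalently, $a$ has infinite support and, with $s$ the first positive index in that support, $a_{k+s}=\phi a_k$ for all $k\ge1$ and some $\phi$.

**Theorem 2.** *Consider the class of all sequences $(W_t)$ of the form (3), with summable filter and bounded, centered, nonconstant iid innovations.*

1. *If $a$ has finite support, then $W$ has a twin in the class for some innovation law.*
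2. *If $a$ has infinite support and is not geometric, then for every innovation law, each member of the class equivalent to $W$ has the same filter and the same innovation law.*
3. *If $a$ is geometric, then $W$ has a twin in the class for some innovation law if and only if*
$$\theta/\phi\in\mathbb Q\qquad\text{and}\qquad\theta\operatorname{sgn}\phi>-1.$$
*Otherwise the conclusion of item 2 holds.*

Thus an invertible ARMA(1,1) filter is identified for all innovation laws exactly when $\theta/\phi$ is irrational. The next result shows that item 2 depends on causality.

**Proposition 1.** *Let the $u_t$ be iid, bounded, symmetric and nonconstant. The sequences*

$$W^c_t=\sum_{k\in\mathbb Z}\frac{u_{t-k}}{\cosh(k+c)},\qquad c\in\mathbb R,$$

*are all equivalent, but $\operatorname{Var}W^c_0$ is a nonconstant analytic function of $c$.*

### 3.2. Estimation and minimax rates

Consider model (3). Fix a point $x_0$ with $\psi(x_0)\ne0$, and normalize so that $\psi(x_0)=1$. Let $Y_t$ be the fraction of the observations in cycle $t$ that are at most $x_0$. Any deterministic sampling scheme is allowed, so $Y_t$ may be a single bit. With $\gamma=\mathbb EF_0(x_0)$ we have $\mathbb E[Y_t\mid\Xi]=\gamma+W_t\in[0,1]$. In particular, the innovation law $\nu$ is carried by $[-1,1]$.

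Fix $K$. Let $\Theta$ consist of the triples $\vartheta=(\gamma,a,\nu)$ with $\gamma\in[0,1]$, with $\nu$ a centered law on $[-1,1]$, and with

$$a_0=1,\qquad\sum_k(1+k)^{1/2}|a_k|\le K.$$

This set is compact for the $\ell^1$ topology on filters and the weak topology on laws. The moments $M_\vartheta(S)=\mathbb E\prod_{t\in S}(\gamma+W_t)$ are continuous on it.

Given cycles $1,\dots,2n$, let $(\widehat\gamma,\widehat a,\widehat\nu)$ be a measurable minimizer over $\Theta$ of

$$\max_S\Big|M_\vartheta(S)-\frac1n\sum_{i=1}^n\prod_{t\in S}Y_{i+t}\Big|,\tag{6}$$

where $S$ runs over the nonempty subsets of $\{0,\dots,n\}$ with at most $\log n$ elements. Let $\widehat V$ be the variance of $W_0$ in the fitted model.

Write $\mathcal W$ for the Wasserstein distance of order one. Let $\Pi_m$ be the product of the $m$ largest of the $|a_k|$, and set

$$m_n=\max\{m:\Pi_m\ge1/n\}.$$

**Theorem 3.** *Let $a$ be a nongeometric filter with infinite support that satisfies the constraint defining $\Theta$. Suppose that $W$ has a nonzero autocovariance at some positive lag. Fix $v>0$.*

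1. *There is $C=C(a,K,v)$ such that, for all large $n$, with probability at least $1-1/n$,*
$$\sup_k|\widehat a_k-a_k|+|\widehat V-\operatorname{Var}W_0|\le C\,\frac{\log^2n}{\sqrt n},\qquad\mathcal W(\widehat\nu,\nu)\le\frac C{m_n}.$$
*This holds uniformly over sampling schemes and over conjugate processes with filter $a$ and innovation variance at least $v$.*
2. *Suppose that $a$, $\psi$ and $\mathbb EF_0$ are known, and that each cycle yields a fixed number $q$ of conditionally independent draws. If $v$ is small enough, there is $c>0$ such that, for all large $n$ and every estimator $\widetilde\nu$,*
$$\sup_\nu\,\mathbb P\big(\mathcal W(\widetilde\nu,\nu)\ge c/m_n\big)\ge1/3.$$
*The supremum is over the innovation laws of variance at least $v$ for which (3) defines distribution functions.*

The minimax rate for the innovation law is therefore $1/m_n$, and (6) attains it without knowing the filter. The rate is $(\log n)^{-1/2}$ when the ordered coefficients decay geometrically, as they do for ARMA filters. It is $\log\log n/\log n$ when they decay like a power.

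The autocovariance hypothesis is the scalar form of Assumption R in [12]. No mixing condition is needed. Since the lag-zero covariance of $(F_t)$ is $\operatorname{Var}(W_0)\psi(x)\psi(y)$, the estimator $\widehat V$ supplies the factor that lagged autocovariances leave undetermined.

## 4. An example

In Section 4 of [12], $\xi_t$ has density $\frac12+W_t(\frac12-|x|)$ on $[-1,1]$, where

$$W_t=\phi W_{t-1}+u_t,\qquad u_t\ \text{uniform on }[-1+|\phi|,\,1-|\phi|],\qquad0<|\phi|<1.\tag{7}$$

**Proposition 2.** *The process (7) has a twin in the class of Theorem 2 if and only if $1/\phi$ is an integer. The twin is then unique in law.*

We construct the twin here. If $1/\phi$ is an integer, then $u_0$ has the law of $\sum_{j\ge0}\phi^je_j$, where the $e_j$ are iid and uniform on $1/|\phi|$ equally spaced points. Separating even and odd $j$, we may write $u_t=c_t+\phi c'_{t-1}$, where all the $c_t$ and $c'_t$ are independent copies of $\sum_j\phi^{2j}e_j$. Put $v_t=(c_t+c'_t)/2$. Then

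$$W_t=W'_t+\frac{c_t-c'_t}2,\qquad\text{where}\quad W'_t=\phi W'_{t-1}+v_t+\phi v_{t-1}.$$

Given the sequence $(v_t)$, the $W_t$ are independent with means $W'_t$. Hence $W$ and $W'$ are equivalent, and $W'$ has smaller variance.

The simulations in [12] use $\phi=1/2$. There $c_t=\sum_{j\ge1}\pm4^{-j}$ with fair signs, $v_t$ is singular, and

$$\operatorname{Var}W_0=\frac{10}{90},\qquad\operatorname{Var}W'_0=\frac7{90}.$$

The sequences $(v_t)$ and $(W'_t)$ generate the same $\sigma$-field. So the simulated data, with any number of draws per cycle, also satisfy (1) and cyclic independence with $W'$ in place of $W$. Only an assumption about dependence within cycles could separate the two descriptions.

## 5. Application to risk forecasting

The forecast $\mathbb E[F_{n+1}\mid X_1,\dots,X_n]$ is the conditional distribution function of $X_{n+1}$, so it is shared by all twins. The probability that tomorrow's variance or Value-at-Risk exceeds a threshold involves nonlinear functionals of $\xi_{n+1}$, and need not be shared. In Section 4, the variance of $\xi_t$ is $1/3-W_t/6$, and the twins disagree about how much it fluctuates.

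The law of $(\xi_t)$ determines its joint law with $(X_t)_{t\in\mathbb Z}$. Under Corollary 1 or Theorem 2(2), the whole conditional law of $\xi_{n+1}$ given $X_1,\dots,X_n$ is therefore identified.

In the scalar model, autocovariances can rule out the exceptions. At positive lags they eventually vanish for a finite filter, and they form a geometric progression on $s\mathbb N$ for the filter (5). The ARMA(1,2) model fitted to stock returns in [12] has neither pattern, because its second moving average coefficient is $-0.1276$, with reported standard error $0.0353$. Taken at face value, that fit places a linear latent process in case 2 of Theorem 2.

## Appendix A. A bit of algebra

We first record some classical facts.

**Lemma 2.**

1. *A real random variable with moments of all orders and finitely many nonzero cumulants is Gaussian or constant.*
2. *Two bounded centered random vectors whose cumulants agree at all large orders have the same law.*
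3. *The characteristic function of a bounded nonconstant variable has complex zeros. If $Z(R)$ counts those of modulus at most $R$, with multiplicity, then $Z(R)/R$ has a finite limit.*

*Proof.* Item 1 is Marcinkiewicz's theorem [15]. The characteristic function of a bounded variable is entire of exponential type. In item 2, the characteristic functions of each pair of one-dimensional projections have ratio $e^P$ with $P$ a polynomial. Hadamard's factorization theorem makes $P$ affine, and centering makes it zero. The same theorem gives the existence of zeros in item 3. The limit is Cartwright's theorem, which applies to entire functions of exponential type bounded on the real line [13, Lecture 17]. ∎

Let $\mathcal E$ be the space of summable sequences $g=(g_1,g_2,\dots)$ in a real Hilbert space $H$, and let $(\sigma g)_t=g_{t+1}$. A *coordinate* at time $t$ is a map $x_{t,f}(g)=\langle g_t,f\rangle$ with $\|f\|\le1$. A *probe* is a product of coordinates with distinct times. It is *beyond $L$* if all its times exceed $L$. A *form* is a real homogeneous polynomial. Forms may be evaluated on complexifications, which we denote by a superscript $\mathbb C$.

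Let $U_1,U_2\subset\mathcal E$ be finite-dimensional subspaces, neither containing a nonzero finitely supported sequence. Put $U_0=U_1\cap U_2$ and $U=U_1+U_2$. Let $A_0:U_1\to H$ and $B_0:U_2\to H$ be injective linear maps. Given linear functionals $\kappa$ and $\kappa'$ on the forms of degree $m$ on $U_1$ and $U_2$, define

$$\delta(p)=\kappa(p)-\kappa'(p),\qquad\rho(f,p)=\kappa\big(\langle A_0\,\cdot,f\rangle\,p\big)-\kappa'\big(\langle B_0\,\cdot,f\rangle\,p\big),$$

for forms $p$ on $U$ of degree $m$ and $m-1$ respectively. Both depend only on the restriction of $p$ to $U_1\cup U_2$.

**Proposition 3.** *Suppose that for some $s\ge1$:*

- *(a) $g_t=0$ for all $g\in U$ and $t<s$;*
- *(b) for each nonzero $g\in U_0^{\mathbb C}$ we have $g_s\ne0$, and some linear combination $Q$ of probes of a common degree vanishes on $U_1\cup U_2$ while $Q(\sigma^sg)\ne0$.*

*Then there is $m_0$ with the following property. If $m\ge m_0$ and*

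$$\rho(f,P)+\sum_{j\ge1}\delta\big(x_{j,f}\cdot(P\circ\sigma^j)\big)=0\tag{A.1}$$

*for all $\|f\|\le1$ and all probes $P$ of degree $m-1$, then $\delta=0$ and $\rho=0$.*

The proof is an analytic version of the argument for Nakayama's lemma. Equation (A.1) bounds $\delta$ by its own values on later probes, while the decay of the coordinates makes those values much smaller when $m$ is large.

*Proof.* For every $L$, the coordinates beyond $L$ separate the points of $U_i$ and hence span its dual. We use this repeatedly.

*Step 1: two spanning properties.*

(S1) *For all $L$ and $h\ge1$, each form of degree $h$ agrees on $U_1\cup U_2$ with a combination of probes of degree $h$, each having at most one time $\le L$.*

It suffices to treat a product $\ell_1\cdots\ell_h$ of coordinates. Choose disjoint finite sets $I_1,\dots,I_h$ of times, beyond $L$ and beyond the times of the $\ell_i$, together with combinations $\ell'_i,\ell''_i$ of coordinates with times in $I_i$, such that $\ell'_i=\ell_i$ on $U_1$ and $\ell''_i=\ell_i$ on $U_2$. Then

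$$\ell'_1\cdots\ell'_h+\sum_{j=1}^h\ell''_1\cdots\ell''_{j-1}(\ell_j-\ell'_j)\,\ell'_{j+1}\cdots\ell'_h$$

is a combination of the required kind. The sum vanishes on $U_1$ and telescopes on $U_2$, so the expression equals $\ell_1\cdots\ell_h$ on both.

Let $\mathcal Q_h$ be the space of combinations of probes of degree $h$ that vanish on $U_1\cup U_2$.

(S2) *For some $h\ge1$, each form of degree $h+1$ on $U$ is a sum of terms of two kinds: $x_{s,f}\cdot(Q\circ\sigma^s)$ with $Q\in\mathcal Q_h$, and $\ell\ell'p$ with $\ell,\ell'$ linear and $\ell$ vanishing on $U_1$ or on $U_2$.*

The restrictions of the forms $Q\circ\sigma^s$ to $U_0$, over all degrees, span a homogeneous ideal. Indeed, $Q$ may be multiplied by any coordinate beyond its own times, and the shifts of these coordinates span the dual of $U_0$. By (b), this ideal has no nonzero complex zero. By Hilbert's Nullstellensatz it contains all forms of some degree $h\ge1$.

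Also by (b), the $x_{s,f}$ span the dual of $U_0$. So each form of degree $h+1$ agrees on $U_0$ with a sum of terms of the first kind. The difference lies in the ideal generated by the annihilator $U_0^\perp=U_1^\perp+U_2^\perp$. This proves (S2).

*Step 2: comparison with later probes.* Fix this $h$, and let $k=m-h-1$. Give forms the supremum norm on the $\ell^1$ unit ball of $U$. The numbers $\beta_t=\sup_f\|x_{t,f}\|$ are at most one, and they are summable because $U$ has finite dimension. Define

$$R_L=\sup|\rho(f,pP)|,\qquad D_L=\sup|\delta(p'P)|.$$

The suprema run over $\|f\|\le1$, forms $p,p'$ of degrees $h,h+1$ and norm at most one, and probes $P$ of degree $k$ beyond $L$. Both are finite and nonincreasing in $L$. Constants $C$ below do not depend on $m$, $\kappa$, $\kappa'$ or $L$.

Fix representations, as in (S1), of a basis of the forms of degree $h$. Fix representations, as in (S2), of a basis of the forms of degree $h+1$. Let $L_0$ bound the times of all the probes used, and let $L\ge L_0$.

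If $Q$ is a probe of degree $h$ with times at most $L_0$, and $P$ is beyond $L$, then $QP$ is a probe. By (A.1) and (a), $|\rho(f,QP)|\le\sum_{j\ge s}\beta_jD_{L+j}$. Hence (S1) gives

$$R_L\le CD_{L+s}.\tag{A.2}$$

Next we bound $D_{L+s}$ using (S2). A probe beyond $L+s$ has the form $P\circ\sigma^s$ with $P$ beyond $L$.

For a term of the first kind, apply (A.1) to $QP$. Since $Q$ vanishes on $U_1\cup U_2$, we have $\rho(f,QP)=0$. The summand $j=s$ is the quantity to be bounded, and the other summands total at most $CD_{L+s+1}$.

For a term of the second kind, suppose that $\ell$ vanishes on $U_2$; the other case is symmetric. Since $A_0$ is injective, $\ell'=\langle A_0\,\cdot,f\rangle$ on $U_1$ for some fixed $f$. Thus

$$\big|\delta\big(\ell\ell'p\cdot(P\circ\sigma^s)\big)\big|=\big|\rho\big(f,\ell p\cdot(P\circ\sigma^s)\big)\big|\le CR_{L+s}\le CD_{L+2s}.$$

Together, these bounds show that

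$$D_L\le CD_{L+1}\qquad\text{for all }L\ge L_1:=L_0+s.\tag{A.3}$$

*Step 3: an exchange of factors.* Apply (S1) with $L=L_1$ to a basis of the forms of degree $h+1\ge2$. For some $L_2$, every probe that occurs can be written as $x_{t,f}Q$ with $L_1<t\le L_2$.

Let $P$ be a probe of degree $k$ beyond $L_2$. Write $P=P'x_{t',f'}$, where $t'\ge k$ is its last time. Then

$$(x_{t,f}Q)\,P=(Q\,x_{t',f'})\,(x_{t,f}P').$$

The first factor on the right has degree $h+1$ and norm at most $\beta_{t'}$. The second is a probe of degree $k$ beyond $L_1$. Therefore

$$D_{L_2}\le C\Big(\sup_{t\ge k}\beta_t\Big)D_{L_1}.$$

Applying (A.3) a fixed number of times gives $D_{L_1}\le C(\sup_{t\ge k}\beta_t)D_{L_1}$. Hence $D_{L_1}=0$ for large $m$, and then $R_{L_0}=0$ by (A.2).

So $\delta$ vanishes on probes with at most one time $\le L_1$, and $\rho(f,\cdot)$ vanishes on probes with at most one time $\le L_0$. By (S1), both vanish identically. ∎

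We also need two properties of the sums (4).

**Lemma 3.** *Let $a$ be a scalar filter with infinite support.*

1. *Let $S_m$ index the $m$ largest of the $|a_k|$. For large $m$ we have $0\in S_m$ and*
$$\sum_{j\ge1}\prod_{t\in S_m}|a_{t+j}|\le\Pi_m\sum_{k\ge m}|a_k|.$$
*In particular, $|T_a(S_m)|\sim\Pi_m$.*
2. *If $T_a$ vanishes on all sets of some size $m\ge3$, then $a$ is geometric.*

*Proof.* For item 1, let $t^*=\max S_m\ge m-1$. For $j\ge1$, the set $\{0\}\cup((S_m\setminus\{t^*\})+j)$ has $m$ elements, and $a_0=1$. So the $j$th product is at most $\Pi_m|a_{t^*+j}|$. Now sum over $j$.

For item 2, let $I$ be a set of $m-2$ positive integers. On the unit circle put

$$w_I(j)=a_j\prod_{t\in I}a_{t+j},\qquad\omega_I(z)=\sum_{j\ge0}w_I(j)z^{-j},\qquad\pi_I(z)=\omega_I(z)\sum_ka_kz^k.$$

For every integer $t\notin\{0\}\cup I$, the coefficient of $z^t$ in $\pi_I$ is $T_a(\{0,t\}\cup I)=0$. So $\pi_I$ is a polynomial with exponents in $\{0\}\cup I$.

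Let $J$ be such a set contained in the support of $a$. Then $w_J(0)\ne0$. Also $\pi_J\ne0$, because $\sum a_kz^k\ne0$ almost everywhere on the circle. Comparing highest powers in $\pi_I\omega_J=\pi_J\omega_I$ gives $\deg\pi_I\le\deg\pi_J$ for all $I$. The degrees are thus bounded, and choosing $J$ beyond that bound makes $\pi_J$ constant. Hence every $\pi_I$ is constant, and every $w_I$ is a multiple of $w_J$.

Let $s$ be the first positive index in the support. Evaluating at $j=0$ and $j=s$ gives

$$\prod_{t\in I}a_{t+s}=\alpha\prod_{t\in I}a_t\qquad\text{for all }I,$$

with a constant $\alpha$, which is nonzero because the support is infinite. Given $t\ge1$, apply this to $I_0\cup\{t\}$ and $I_0\cup\{s\}$, where $I_0$ consists of $m-3$ other positive support points. The shifted product over $I_0$ is nonzero, so $a_{t+s}a_s=a_{2s}a_t$. Thus $a$ is geometric. ∎

## Appendix B. Proofs

*Proof of Lemma 1.* By (1) and cyclic independence,

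$$\mathbb E\prod_{t\in S}\langle F_t,f_t\rangle=\int\mathbb P(X_t\le x_t,\ t\in S)\prod_{t\in S}f_t(x_t)\,\mu(dx_t).$$

By right continuity, these integrals determine the joint distribution functions. For the last assertion, draw the $X_t$ from the $\xi_t$ conditionally independently and put $X_\tau=X_{\lfloor\tau\rfloor}$. ∎

*Proof of Theorem 1.* Identify $v\in\mathbb R^r$ with $(A_kv)_{k\ge1}$, and let $U_1$ be the resulting subspace of $\mathcal E$. Define $U_2$ from $(B_k)$ in the same way. By (L2), neither contains a nonzero finitely supported sequence.

Let $\kappa(\ell_1\cdots\ell_m)$ be the joint cumulant of $\ell_1(u_0),\dots,\ell_m(u_0)$, and define $\kappa'$ likewise. Cumulants add over independent innovations. So the left side of (A.1) is the difference between joint cumulants of $G$ and $G'$, taken at time $0$ and the times of $P$. It vanishes for large $m$.

We check the hypotheses of Proposition 3 with $s=1$. Condition (a) is vacuous. Let $0\ne g\in U_0^{\mathbb C}$. By (L1), $g_1\ne0$. By (L3), $\sigma g$ differs at two or more times from each element of $U_1^{\mathbb C}\cup U_2^{\mathbb C}$.

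For each $i\in\{1,2\}$ there are at least two times $t$ with the following property: for every $L$, some combination $\ell_i$ of coordinates with times in $\{t\}\cup(L,\infty)$ vanishes on $U_i$ but not at $\sigma g$. There are two cases.

- If no element of $U_i^{\mathbb C}$ eventually agrees with $\sigma g$, the coordinates beyond $L$ suffice and any $t$ will do.
- Otherwise let $g'\in U_i^{\mathbb C}$ eventually agree with $\sigma g$, and let $t$ be any time at which they differ. Choose $f$ with $x_{t,f}(\sigma g-g')\ne0$. Subtract from $x_{t,f}$ a combination of sufficiently late coordinates that equals it on $U_i$.

We can therefore choose $\ell_1$ and $\ell_2$ with disjoint sets of times. Then $Q=\ell_1\ell_2$ satisfies (b). Hence $\delta=0$ and $\rho=0$ for all large $m$.

*Conclusion.* If a linear form $\ell$ vanishes on $U_2$, then $\kappa(\ell^m)=\delta(\ell^m)=0$ for all large $m$. By Lemma 2(1), $\ell$ vanishes on $U_1$. By symmetry, $U_1=U_2$. This gives $M$ with $A_k=B_kM$ for $k\ge1$, and $\kappa=\kappa'$ for large $m$.

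Now take $\ell=\langle(A_0-B_0)\,\cdot,f\rangle$ on the common space. Then $\kappa(\ell^m)=\rho(f,\ell^{m-1})=0$ for large $m$, so $\ell=0$. In the original coordinates this says $A_0=B_0M$. Lemma 2(2) settles the bounded case. ∎

*Proof of Corollary 1.* The first assertion follows from Lemma 1 and Theorem 1. For the second, Assumption L holds if

$$\det A_k\ne0\quad(k\ge1),\qquad\det\begin{pmatrix}A_i&A_{i+1}\\A_j&A_{j+1}\end{pmatrix}\ne0\quad(1\le i<j\le3).$$

These are countably many polynomials in the VARMA coefficients, so one example suffices. Let $A_k$ be $a_k$ times the identity, with all $a_k\ne0$ and with $a_2/a_1$, $a_3/a_2$, $a_4/a_3$ distinct. For $p_1\ge2$, use $a_k=(k+1)2^{-k}$. For $p_1=1$ and $p_2\ge3$, the numbers $a_1,a_2,a_3$ and $a_4/a_3\in(-1,1)$ can be chosen freely. ∎

*Proof of Theorem 2.* *Item 1.* Let $J$ be uniform on $\{0,\dots,m-1\}$, with $m\ge3$, and consider the laws of

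$$b\cos\frac{2J\pi}m\qquad\text{and}\qquad b\cos\frac{(2J+1)\pi}m,\qquad b>0.\tag{B.1}$$

They are centered, with variance $b^2/2$. Their moments agree below order $m$ and differ at order $m$. Take $m$ even and larger than the size of the support of $a$. By (4), these innovation laws give equivalent processes. The $m$th cumulants $\kappa_m\sum a_k^m$ of their marginals differ.

*Item 2.* Let $a$ have infinite support, and let $W'$ be equivalent to $W$, with filter $a'$. By Lemmas 2(1) and 3(1), there are nonzero cumulants (4) of arbitrarily large order. So $a'$ also has infinite support.

Let $U_1$ and $U_2$ be the lines spanned by $(a_k)_{k\ge1}$ and $(a'_k)_{k\ge1}$. If they differ, then $U_0=0$ and Proposition 3 applies with $s=1$. The conclusion of the proof of Theorem 1 then gives $U_1=U_2$, a contradiction. So the lines coincide.

Let $s$ be the first positive index in the support. If $a$ is not geometric, then $\sigma^sU_1\not\subset U_1$, so (b) holds with a linear $Q$. The same conclusion now gives item 2, with $M=1$ because $a_0=a'_0=1$.

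*Item 3.* The equality $U_1=U_2$ did not use the assumption that $a$ is nongeometric. So an equivalent process has a filter (5) with the same $s$ and $\phi$, and some $\theta'$. Put $\lambda=\theta/\phi$ and $\lambda'=\theta'/\phi$, so that $a_{ks}=(1+\lambda)\phi^k$ for $k\ge1$.

Let $k_m$ and $k'_m$ be the cumulants of $(1+\lambda)u_0$ and $(1+\lambda')u'_0$. Summing the geometric series in (4) shows that equivalence means

$$\frac{1+\lambda\phi^m}{1+\lambda}\,k_m=\frac{1+\lambda'\phi^m}{1+\lambda'}\,k'_m\qquad\text{for all }m\ge2.\tag{B.2}$$

If $\lambda'=\lambda$, the innovation laws agree by Lemma 2(2).

Suppose that $\lambda'\ne\lambda$. Let $\chi$ and $\widetilde\chi$ be the characteristic functions of the two rescaled innovations. Near zero, (B.2) reads

$$\frac{\log\chi(x)+\lambda\log\chi(\phi x)}{1+\lambda}=\frac{\log\widetilde\chi(x)+\lambda'\log\widetilde\chi(\phi x)}{1+\lambda'}.$$

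The derivatives of the two sides extend meromorphically to $\mathbb C$. Let $\zeta$ be a zero of $\chi\widetilde\chi$ of least modulus. Let $n_j$ and $n'_j$ be the orders of $\chi$ and $\widetilde\chi$ at $\zeta\phi^{-j}$, with generating functions $N(y)=\sum_{j\ge0}n_jy^j$ and $\widetilde N(y)=\sum_{j\ge0}n'_jy^j$. Comparing residues gives

$$\frac{1+\lambda y}{1+\lambda}\,N(y)=\frac{1+\lambda'y}{1+\lambda'}\,\widetilde N(y).\tag{B.3}$$

The constant terms give $n_0/(1+\lambda)=n'_0/(1+\lambda')$. So $n_0$ and $n'_0$ are positive and distinct. The linear terms then give

$$(1+\lambda)(n_0-n'_0)=(n'_1-n'_0)\,n_0/n'_0-(n_1-n_0),$$

and hence $\lambda$ is rational.

By Lemma 2(3), $n_j+n'_j=o(|\phi|^{-j})$. If $\theta\operatorname{sgn}\phi\le-1$, then $y_*=-1/\lambda$ lies in $(0,|\phi|]$. As $y\uparrow y_*$, the left side of (B.3) tends to zero, because $n_jy_*^j\to0$. The right side does not, because $\widetilde N(y)\ge n'_0$ and $1+\lambda'y_*\ne0$. This proves necessity.

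Conversely, let $\lambda$ be rational with $\lambda|\phi|>-1$. Choose a rational $\lambda'\ne\lambda$ such that $\lambda'|\phi|>-1$, the numbers $1+\lambda$ and $1+\lambda'$ have the same sign, and $\theta\theta'\ne1$. Choose $R$ with $\max(1,-\lambda,-\lambda')<R<1/|\phi|$. Put $g_0=1$ and $g_j=\lceil Rg_{j-1}\rceil=O(R^j)$, and let $\Gamma(y)=\sum g_jy^j$. For a suitable positive integer $D$, the series

$$N(y)=D\,|1+\lambda|\,(1+\lambda'y)\Gamma(y),\qquad\widetilde N(y)=D\,|1+\lambda'|\,(1+\lambda y)\Gamma(y)$$

have nonnegative integer coefficients $n_j,n'_j$ and satisfy (B.3).

Set $(1+\lambda)u_0=\sum_j\phi^j\sum_{i=1}^{n_j}\varepsilon_{ij}$, with independent fair signs $\varepsilon_{ij}$, and define $u'_0$ from $\widetilde N$ in the same way. Both variables are bounded. The cumulant $k_m$ is $N(\phi^m)$ times the $m$th cumulant of a fair sign, and similarly for $k'_m$. So (B.2) holds. The two processes have different autocorrelations, since $\theta/(1+\theta^2)\ne\theta'/(1+\theta'^2)$. ∎

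*Proof of Proposition 1.* Odd cumulants vanish by symmetry. For $|S|$ even, the function

$$c\mapsto\sum_{j\in\mathbb Z}\prod_{t\in S}\frac1{\cosh(t+j+c)}$$

is meromorphic, with periods $1$ and $i\pi$. Modulo these periods its only possible pole is $i\pi/2$. That pole is at most simple, because the elements of $S$ are distinct. An elliptic function with at most one simple pole is constant, so the sequences are equivalent. The variance is proportional to $\sum_j\cosh^{-2}(j+c)$, which has a double pole and is therefore not constant on $\mathbb R$. ∎

*Proof of Proposition 2.* Section 4 proves existence. Conversely, a twin satisfies (B.3) with $\lambda=0\ne\lambda'$. The characteristic function of the uniform law has simple zeros, at the nonzero integer multiples of $\zeta$. So $n_0=1$, while $n_1=1$ if $1/\phi\in\mathbb Z$ and $n_1=0$ otherwise. Equation (B.3) gives

$$n'_0=1+\lambda',\qquad n'_1=(1+\lambda')(n_1-\lambda').$$

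Thus $\lambda'$ is a positive integer not exceeding $n_1$. It follows that $1/\phi\in\mathbb Z$ and $\lambda'=1$. Equation (B.2) then determines the innovation law. ∎

## Appendix C. Analysis of the estimation procedure

*Proof of Theorem 3(1).* Put $\eta_n=n^{-1/2}\log^2n$. Constants depend only on $a$, $K$ and $v$.

*Step 1: cumulants.* Fix $S$ in (6). Given $\Xi$, the empirical average is a function of $2n$ independent variables, with bounded differences $|S|/n$. Its conditional mean is $n^{-1}\sum_i\prod_{t\in S}(\gamma+W_{i+t})$, in which each factor lies in $[0,1]$. As a function of the innovations, this mean has bounded differences whose maximum is at most $2K|S|/n$ and whose sum is at most $2K|S|$.

Two applications of McDiarmid's inequality [16] bound the probability of a deviation $x$ from $M_\vartheta(S)$ by $4\exp(-cnx^2/|S|^2)$. There are at most $(n+1)^{\log n}$ sets. So with probability at least $1-1/n$, all the fitted and true moments in (6) differ by at most $C\eta_n$. We work on this event.

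The moment–cumulant formula now gives

$$\sup_{|S|=m}\big|\widehat\kappa_mT_{\widehat a}(S)-\kappa_mT_a(S)\big|\le(Cm)^{2m}\eta_n,\qquad2\le m\le\log n.\tag{C.1}$$

Sets of diameter greater than $n$ are included in (C.1), because for them $|T_a(S)|$ and $|T_{\widehat a}(S)|$ are at most $K^mn^{-1/2}$, while $|\kappa_m|$ and $|\widehat\kappa_m|$ are at most $m^{2m}$.

For all $m\ge2$ and all filters $b$ allowed in $\Theta$, we also have

$$\sup_{|S|=m}|T_b(S)-T_a(S)|\le mK^{m-1}\|b-a\|_\infty,\qquad\sup_{|S|=m}|T_a(S)|\ge c\,\Pi_m.\tag{C.2}$$

The first bound follows by telescoping the products. The second follows from Lemma 3 and, for $m=2$, from the autocovariance hypothesis.

*Step 2: the filter.* We claim that (C.1) implies $\|\widehat a-a\|_\infty\le C\eta_n$. Suppose not. Then along some sequence $n\to\infty$ there are true laws $\nu_n$ and fitted pairs $(b^n,\nu'_n)$ satisfying (C.1), for which $e_n=\|b^n-a\|_\infty$ satisfies $e_n/\eta_n\to\infty$.

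By compactness, we may assume that all three converge. The limiting processes are equivalent, and the variance bound makes both nondegenerate. By Theorem 2, $b^n\to a$ in $\ell^1$, and $\nu_n$ and $\nu'_n$ have a common limit. In this step, $\kappa_m$ denotes the cumulants of that limit.

Pass to a subsequence along which $c^n=(b^n-a)/e_n$ converges pointwise to some $c$. Then $c_0=0$. By (C.1) and (C.2), the $m$th cumulants of $\nu_n$ and $\nu'_n$ differ by $O(e_n)$ for each fixed $m$. Divide (C.1) by $e_n$ and pass to a further diagonal subsequence. For each of the infinitely many $m$ with $\kappa_m\ne0$, we obtain a number $\alpha_m$ such that

$$\alpha_mT_a(S)+\sum_j\sum_{t\in S}c_{t+j}\prod_{t'\in S\setminus\{t\}}a_{t'+j}=0,\qquad|S|=m.\tag{C.3}$$

The passage to the limit is valid because $\|c^n\|_\infty=1$ and $b^n\to a$ in $\ell^1$.

We next show that $c\ne0$ and $c_t\to0$. By Lemma 3(1), we can fix $m$ with $\kappa_m\ne0$ such that the weights $w(j)=\prod_{t\in S_{m-1}}a_{t+j}$ satisfy $\sum_{j\ge1}|w(j)|\le|w(0)|/2$. For $t>\max S_{m-1}$,

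$$T_a(S_{m-1}\cup\{t\})=\sum_{j\ge0}w(j)\,a_{t+j}.$$

The corresponding weights for $b^n$ differ from $w$ by $O(e_n)$, uniformly in $j$, and $\sum_{k\ge t}|b^n_k|\le Kt^{-1/2}$. Hence (C.1) gives $|\sum_jw(j)c^n_{t+j}|\le Ct^{-1/2}+o(1)$, uniformly in $t$. Since $w(0)$ dominates, for large $t$ we get

$$\sup_{k\ge t}|c^n_k|\le Ct^{-1/2}+o(1).$$

So $c^n\to c$ uniformly, $\|c\|_\infty=1$ and $c_t\to0$. We now rule out (C.3) in two cases.

*Case A: $c_t=\lambda a_t$ for all $t\ge1$, with $\lambda\ne0$.* Let $a^*$ equal $a$ except that $a^*_0=2$. The double sum in (C.3) equals $\lambda[(m+1)T_a(S)-T_{a^*}(S)]$. So $T_{a^*}=\tau_mT_a$ on sets of size $m$, for some number $\tau_m$. Apply Proposition 3 as in Theorem 2(2), taking $\kappa'$ to be evaluation at $(a_k)_{k\ge1}$ and $\kappa=\tau_m\kappa'$. For large $m$, $\delta=0$ gives $\tau_m=1$, while $\rho=0$ gives $\tau_m=2$. This is a contradiction.

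*Case B: $(a_{t_1},c_{t_1})$ and $(a_{t_2},c_{t_2})$ are linearly independent for some $1\le t_1<t_2$.* Work in the algebra $\mathbb R[\epsilon]/(\epsilon^2)$, with the submultiplicative norm $|x+\epsilon y|=|x|+|y|$. Put

$$g_t=a_t+\epsilon c_t,\qquad G(I)=(1+\epsilon\alpha_m)\prod_{t\in I}g_t.$$

Let $D_L$ be the supremum of $|G(I)|$ over sets $I$ of $m-2$ times beyond $L$. For $L\ge t_2$ and $i=1,2$, equation (C.3) says that the coefficient of $\epsilon$ in $\sum_{j\ge0}g_jg_{t_i+j}G(I+j)$ vanishes.

By linear independence, the two terms with $j=0$ control both components of $G(I)$. Also $\sum_j|g_jg_{t_i+j}|<\infty$, because $\epsilon^2=0$. Hence $D_L\le CD_{L+1}$ for $L\ge t_2$, with $C$ independent of $m$.

Fix $L>t_2$ with $a_L\ne0$, so that $g_L$ is invertible. Replacing the last element of $I$ by $L$ gives

$$D_L\le|g_L^{-1}|\Big(\sup_{t\ge m-2}|g_t|\Big)D_{t_2}.$$

Thus $D_{t_2}=0$ for large $m$, which is impossible because $a$ has infinite support. The claim is proved. The bound on $\widehat V$ follows from it and from (C.1) and (C.2) with $m=2$.

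*Step 3: the innovation law.* By Step 2, (C.1) and (C.2),

$$\max_{j\le m}|\widehat\kappa_j-\kappa_j|\le(Cm)^{2m}\eta_n/\Pi_m,\qquad m\le\log n.$$

Here we used $\Pi_m\le K^m\Pi_j$ for $j\le m$. Converting cumulants to moments, the first $m$ moments of $\widehat\nu$ and $\nu$ differ by at most $(Cm)^{5m}\eta_n/\Pi_m$.

Tian et al. [18] show that two laws on $[0,1]$ are within Wasserstein distance $\pi/m+3^m\sum_{j\le m}|\Delta_j|$, where the $\Delta_j$ are the differences of their moments. After an affine change of variable, this gives

$$\mathcal W(\widehat\nu,\nu)\le2\pi/m+(Cm)^{5m}\eta_n/\Pi_m.$$

The inequality of arithmetic and geometric means gives $\Pi_m\le(K/m)^m$. So $m_n=o(\log n)$, and the last term is at most $\eta_n\Pi_m^{-7}$ for large $m$.

Take $m=\lfloor m_n/28\rfloor$, which tends to infinity. Since $\Pi_m^{1/m}$ is nonincreasing, $\Pi_m\ge n^{-1/28}$. The last term is then at most $n^{1/4}\eta_n=o(1/m_n)$. ∎

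*Proof of Theorem 3(2).* Write $\xi_t=(1+W_tg)\,\mathbb E\xi_0$. Let $b=1/(2K\|g\|_\infty)$ and $v\le b^2/2$. Use the two laws (B.1) with $m=3q(m_n+1)$. Both are admissible, since $|W_tg|\le1/2$. A fixed fraction of the mass of one lies at distance at least $cb/m$ from the support of the other, so their Wasserstein distance is at least $c'/m_n$. By Le Cam's two-point argument, it suffices to show that the total variation distance between the two laws of the data tends to zero.

We change the innovation laws one index at a time. Fix $j$, condition on the other innovations, and take the law of the data under $u_j=0$ as reference. The likelihood ratio at $u_j=u$ is

$$\prod_{t=1}^{2n}\prod_{i=1}^q\Big(1+\frac ub\,\frac{a_{t-j}}K\,Z_{ti}\Big),\qquad Z_{ti}=\frac{bK\,g(X_{ti})}{1+W^{(j)}_tg(X_{ti})}.$$

Here $X_{ti}$ is the $i$th draw in cycle $t$, and $W^{(j)}_t$ is $W_t$ with $u_j$ set to zero. Under the reference law, the $Z_{ti}$ are independent, centered and bounded by one. Their products over distinct index sets are therefore orthogonal.

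Expand the likelihood ratio and integrate $u$ against the difference of the two laws. All terms of degree below $m$ cancel. The squared $L^2$ norm of what remains is at most

$$4\sum_{|I|\ge m}\ \prod_{(t,i)\in I}(a_{t-j}/K)^2.$$

Each such $I$ involves at least $3(m_n+1)$ distinct cycles. Hence

$$\prod_{(t,i)\in I}|a_{t-j}/K|\le\Pi_{3(m_n+1)}\le\Pi_{m_n+1}^3\le n^{-3}.$$

Put $\alpha_j=K^{-1}\sum_{t=1}^{2n}|a_{t-j}|\le1$. The squared norm is at most

$$4n^{-3}\sum_{k\ge2}\frac{(q\alpha_j)^k}{k!}\le4e^qn^{-3}\alpha_j^2.$$

So changing the law of $u_j$ costs at most $e^{q/2}n^{-3/2}\alpha_j$ in total variation.

For fixed $n$, changing all the innovations before time $-J$ at once has a cost that tends to zero as $J\to\infty$, because $a$ is summable. Since $\sum_j\alpha_j\le2n$, the total distance is at most $2e^{q/2}n^{-1/2}$. ∎
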